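\documentclass[runningheads,12pt]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\spnewtheorem{thm}{Theorem}{\bf}{\it}
\spnewtheorem{defn}[thm]{Definition}{\bf}{\rm}
\spnewtheorem{desc}[thm]{Description}{\bf}{\rm}
\spnewtheorem{prop}[thm]{Proposition}{\bf}{\it}
\spnewtheorem{cor}[thm]{Corollary}{\bf}{\it}
\spnewtheorem{clm}[thm]{Claim}{\bf}{\it}
\def\ownproof{\noindent{\bf Proof.}\ }
\def\clmproof{\noindent{\it Proof:}\ }
\DeclareMathOperator{\cnt}{content}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Ex}{\mathrm{Ex}}

\begin{document}

\title{Anomaly Hierarchies and Positive Equivalence Relations:
Every Recursive Pattern of Collapses Occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Anomaly Hierarchies and Positive Equivalence Relations}
\institute{}
\maketitle

\begin{abstract}
\noindent
Belanger, Gao, Jain, Li and Stephan asked how much of inductive inference
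survives when equality on the natural numbers is replaced by a positive
(= recursively enumerable) equivalence relation. This paper treats the
question for learning from text with anomalies, where an anomaly is a
wrongly classified equivalence class. (a) For every recursive, and even
every $\Pi^0_4$, set $S$ of positive integers there is a positive
equivalence relation over which behaviourally correct learning with $a$
anomalies is stronger than with $a-1$ anomalies exactly when $a\in S$.
So this hierarchy can have any finite height, and a collapse at one level
implies nothing about the other levels. (b) The explanatory anomaly
hierarchy, in contrast, is strict over every positive equivalence relation
with infinitely many classes. (c) The theorem of Case and Lynes, that a
behaviourally correct learner can remove half of the anomalies of an
explanatory learner, is false over provable equivalence in Peano
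Arithmetic and over the word problem of some finitely presented group,
already for one-one r.e.\ families. For r.e.\ families, one third of the
anomalies can always be removed.
\end{abstract}

\section{Introduction}

In Gold's model of learning \cite{Go67}, a machine reads a list of the
members of a recursively enumerable (r.e.) language and proposes a grammar
after each item. An explanatory learner has to settle on one correct
grammar. A behaviourally correct learner may keep changing the grammar,
provided that almost all of its grammars are correct. Tolerating up to $a$
errors, called anomalies, in these grammars gives the criteria $\Ex^a$ and
$\BC^a$. Their relations have been known since the work of Case and Lynes
\cite{CL82}, Osherson and Weinstein \cite{OW82} and Case and Smith
\cite{CS83}; see also \cite{JORS99}. With $\subset$ denoting strict
inclusion, they are
\begin{gather*}
\Ex^0\subset\Ex^1\subset\Ex^2\subset\cdots,\qquad
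\BC^0\subset\BC^1\subset\BC^2\subset\cdots,\\
\BC^0\not\subseteq\Ex^a,\qquad
\Ex^m\subseteq\BC^b\ \Leftrightarrow\ m\le 2b.
\end{gather*}

These results presuppose that one can decide whether two data items denote
the same object. For elements of a finitely presented group, or for
sentences up to provable equivalence, equality is only an r.e.\ relation.
Such equivalence relations are called \emph{positive}. Belanger, Gao, Jain,
Li and Stephan \cite{BGJLS} began the study of learning over a positive
equivalence relation $\eta$ with infinitely many classes. The objects to be
learnt are the $\eta$-families, that is, the infinite one-one r.e.\ families
of $\eta$-closed sets. They compare the choice of $\eta$ to the choice of an
oracle in complexity theory and ask which classical results are independent
of it. Among other things they show that behaviourally correct learning is
always stronger than vacillatory learning, whereas vacillatory and
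explanatory learning coincide over one specially built relation. All their
criteria demand exact hypotheses, and they leave further criteria to future
work. Cipriani, Ritter and San Mauro \cite{CRS26} have recently studied
inexact learning from another side: they keep the usual domain and vary the
equivalence relation on indices up to which the final hypothesis has to be
correct.

The main result of this paper, Theorem~\ref{th:main}, is that the
behaviourally correct anomaly hierarchy can be prescribed. For every
$\Pi^0_4$ set $S$ of positive integers there is an $\eta$ such that, on
$\eta$-families,
$$
\BC^{a-1}\subset\BC^a\ \mbox{ for }a\in S,\qquad
\BC^{a-1}=\BC^a\ \mbox{ for }a\notin S.
$$
The collapses even hold for arbitrary classes of $\eta$-closed r.e.\ sets.
The choice $S=\{1,\ldots,k\}$ gives a counterpart of Ko's oracles \cite{Ko89}
over which the polynomial hierarchy has exactly $k$ levels. Other choices
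have no such counterpart, since a collapse of the polynomial hierarchy
propagates upwards. For example, there is an $\eta$ with
$\BC^0=\BC^1\subset\BC^2=\BC^3=\cdots$, and one over which the $a$-th anomaly
helps exactly when $a$ is prime.

The explanatory hierarchy has no such freedom. Theorem~\ref{th:ex} shows that
$\Ex^a\subset\Ex^{a+1}$ and $\BC^0\not\subseteq\Ex^a$ hold over every $\eta$.
Together, the two theorems determine all separations among the criteria
$\Ex^a$ and $\BC^b$ which are independent of $\eta$
(Corollary~\ref{co:absolute}).

Finally, not only separations but also inclusions can be lost, and this
happens over natural relations. By Theorem~\ref{th:universal}, the
Case--Lynes inclusion $\Ex^{2b}\subseteq\BC^b$ fails for every $b\ge3$ over
provable equivalence in Peano Arithmetic and over the word problem of a
finitely presented group. By Theorem~\ref{th:third}, the weaker inclusion
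$\Ex^m\subseteq\BC^b$ for $2m\le3b+1$ holds over every $\eta$.

\section{Preliminaries}

Recursion-theoretic notation follows Rogers \cite{Ro67}. The sets
$W_0,W_1,\ldots$ form an acceptable numbering of the r.e.\ subsets of
$\N=\{0,1,\ldots\}$, the part of $W_e$ enumerated in $s$ steps is
$W_{e,s}\subseteq\{0,\ldots,s\}$, and $K$ is the halting problem.

Every positive equivalence relation $\eta$ in this paper has infinitely many
classes. It is the union of an ascending, uniformly recursive sequence of
equivalence relations $\eta_t$. The closure of $X\subseteq\N$ under $\eta$ is
$[X]$, and $X$ is \emph{closed} if $X=[X]$. For closed $X$, let $\|X\|$ be the
number of classes in $X$. For closed $X$ and $Y$, write $X=^aY$ if
$\|X\mathbin{\triangle}Y\|\le a$.

As in \cite{BGJLS}, let $0=a_0<a_1<\cdots$ be the least members of the classes
and let $A_n=[\{a_i:i<n\}]$. The numbers $a_n$ have recursive approximations
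$a_{n,t}$, the sets $A_n$ are uniformly r.e.\ and
$\{0,\ldots,n-1\}\subseteq A_n$. An \emph{$\eta$-family} is an infinite family
of closed sets which has a uniformly r.e.\ one-one numbering.

A \emph{sequence} is a finite sequence of numbers and pause symbols $\#$. The
numbers in $\sigma$ are its \emph{entries} and form the set $\cnt(\sigma)$.
One says that $\sigma$ is \emph{over} $X$ if $\cnt(\sigma)\subseteq X$.
Sequences are coded by numbers in such a way that no entry exceeds the code.
Every sequence counts as an extension of itself.

\section{Learning with Anomalies}

A \emph{text} for $L$ is an infinite list $T$ of numbers and pause symbols in
which exactly the members of $L$ occur; $T[t]$ consists of its first $t$
items. A \emph{learner} is a recursive function $M$ from sequences to
numbers. Its \emph{hypothesis} on $\sigma$ is the closed set
$H(M,\sigma)=[W_{M(\sigma)}]$. For diagonalisation, $M_0,M_1,\ldots$ lists the
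partial recursive functions on sequences; an undefined output counts as the
empty hypothesis.

\begin{defn}
Let $\cL$ be a class of closed r.e.\ sets and let $a\in\N$.
\begin{enumerate}[(1)]
\item $M$ \emph{$\BC^a$-learns} $\cL$ if, for all $L\in\cL$ and all texts $T$
for $L$, one has $H(M,T[t])=^aL$ for almost all $t$.
\item $M$ \emph{$\Ex^a$-learns} $\cL$ if, in addition, $M(T[t])$ is eventually
constant on each of these texts.
\end{enumerate}
The collections of $\eta$-families learnable in these two senses are denoted
by $\BC^a_\eta$ and $\Ex^a_\eta$.
\end{defn}

\noindent
For $a=0$ these are the criteria of \cite{BGJLS}, and for equality they are the
classical ones. Anomalies are counted in classes because the classes are the
elements of the domain. Counting numbers would make anomalies vacuous
whenever all classes are infinite.

Let $\sigma$ be over $L$. Then $\sigma$ is \emph{$a$-locking} for $M$ on $L$ if
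$H(M,\tau)=^aL$ for all extensions $\tau$ of $\sigma$ over $L$. It is
\emph{stabilising} for $M$ on $L$ if $M(\tau)=M(\sigma)$ for all these $\tau$.
The following is the standard locking lemma.

\begin{prop}[Blum and Blum \cite{BB75}; see \cite{JORS99}]
If $M$ $\BC^a$-learns $L$, then every sequence over $L$ has an $a$-locking
extension. If $M$ $\Ex^a$-learns $L$, then there is a stabilising sequence for
$M$ on $L$, and every such sequence is $a$-locking.
\end{prop}

\begin{prop}\label{pr:family}
If $I$ is r.e.\ relative to $K$ and $n_0\in\N$, then
$\{[W_e]:e\in I\}\cup\{A_n:n\ge n_0\}$ is an $\eta$-family.
\end{prop}

\ownproof
Write $e\in I$ as $\exists x\,\forall y\,\Phi(e,x,y)$ with $\Phi$ recursive. For
each pair $(e,x)$, enumerate $[W_e]$ until a $y$ with $\neg\Phi(e,x,y)$ is
found. If this happens, extend the finite set enumerated so far to some $A_n$
with $n\ge n_0$. Hence the family is uniformly r.e. By
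\cite[Proposition~10]{BGJLS}, which rests on a theorem of Kummer \cite{Ku90},
every uniformly r.e.\ family of closed sets containing all $A_n$ with
$n\ge n_0$ is an $\eta$-family.~\qed

\begin{desc}\label{de:gaps}
Two kinds of information can be read off a text $T$ for a closed set $L$.
\begin{enumerate}[(1)]
\item If $L\ne\N$, let $n(L)$ be the least $n$ with $a_n\notin L$. It is the
limit of the least $n$ with $a_{n,t}\notin\cnt(T[t])$.
\item Let a closed r.e.\ set $V$ be given by an index. Go through the numbers
enumerated into $V$ within $t$ steps, in the order of enumeration. Select each
number which is not in $\cnt(T[t])$ and is not $\eta_t$-equivalent to a number
selected before. The selected numbers are the \emph{gaps of $V$ at time $t$}.
If $\|V-L\|\ge r$, then the first $r$ gaps converge to $r$ pairwise
inequivalent members of $V-L$. Indeed, on any fixed initial part of the
enumeration, $\cnt(T[t])$ and $\eta_t$ eventually agree with $L$ and $\eta$.
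\end{enumerate}
\end{desc}

\section{Results Valid over Every Positive Equivalence Relation}

In this section $\eta$ is arbitrary. The classical witnesses for the
explanatory hierarchy are cofinite sets, and these need not exist, since $\N$
may be the only closed r.e.\ set with infinitely many classes. The way out is
a case distinction of the kind used in \cite[Theorem~11]{BGJLS}: either a
family of sets with finitely many classes is a witness, or its learner
supplies the missing cofinite sets. Put
$$
\mathcal F_a=\{A_n\cup[F]:n\in\N,\ |F|\le a+1\}.
$$

\begin{prop}\label{pr:cosingle}
If $\mathcal F_a$ is $\Ex^a$-learnable, then an r.e.\ index of $\N-[a_k]$ can be
computed from $k$ relative to $K$.
\end{prop}

\ownproof
Let $M$ be the learner. Using $K$, find for each $n$ a stabilising sequence
$\sigma_n$ for $M$ on $A_n$. Put $E_n=A_n\cup H(M,\sigma_n)$, so that
$\|E_n-A_n\|\le a$. Call a finite set $F$ \emph{quiet for $n$} if $\sigma_n$ is
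stabilising for $M$ on $A_n\cup[F]$. Call it \emph{free for $n$} if its members
are pairwise inequivalent and outside $E_n$. Given $\sigma_n$, both properties
are co-r.e. They hold for $\emptyset$ and pass to subsets. No quiet free set
$F$ has $a+1$ members, because $H(M,\sigma_n)$ would then miss $a+1$ classes of
$A_n\cup[F]\in\mathcal F_a$.

Let $j\le a$ be the largest number such that infinitely many $n$ have a quiet
free set of size $j$. Fix $n_0$ such that no $n\ge n_0$ has a larger one. Call
$(n,F)$ \emph{maximal} if $n\ge n_0$, $|F|=j$ and $F$ is quiet and free for $n$.
For such a pair let
$$
V_{n,F}=\{x:F\cup\{x\}\mbox{ is not quiet for }n\}.
$$
This set is closed and r.e., with an index computable relative to $K$. It is
disjoint from $A_n$. By the choice of $j$ and $n_0$, it contains every number
outside $E_n\cup[F]$. Thus $\|\N-(V_{n,F}\cup A_n)\|\le2a$.

Let $c$ be the largest value of $\|\N-(V_{n,F}\cup A_n)\|$ which is attained by
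maximal pairs with arbitrarily large $n$. Fix $n_1$ such that no maximal pair
with $n\ge n_1$ has a larger value. Given $k$, search with $K$ for a maximal
pair $(n,F)$ with $n>\max\{k,n_1\}$ and a set $Y$ of $c$ pairwise inequivalent
numbers outside $V_{n,F}\cup A_n$. The search succeeds, and
$\N-[a_k]=V_{n,F}\cup[Y]\cup[\{a_i:i<n,\ i\ne k\}]$.~\qed

\begin{thm}\label{th:ex}
For every $\eta$ and every $a$, one has $\Ex^a_\eta\subset\Ex^{a+1}_\eta$ and
$\BC^0_\eta\not\subseteq\Ex^a_\eta$.
\end{thm}

\ownproof
By Proposition~\ref{pr:family}, $\mathcal F_a$ is an $\eta$-family. It is
$\Ex^{a+1}$-learnt by converging to $A_{n(L)}$, and it is $\BC^0$-learnt by
conjecturing the closure of the data. If it is not $\Ex^a$-learnable, it
witnesses both statements. Otherwise the sets $C_n=\N-[a_n]$ have indices
computable relative to $K$. The following are then $\eta$-families by
Proposition~\ref{pr:family}:
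\begin{align*}
\mathcal G&=\{C_0-[F]:|F|\le a+1\}\cup\{A_n:n\ge1\},\\
\mathcal H&=\{A_n,C_n:n\in\N\}\cup\{A_m-[a_n]:n<m\le|W_n|<\infty\}.
\end{align*}

An $\Ex^{a+1}$-learner for $\mathcal G$ conjectures $C_0$ until $0$ appears and
afterwards converges to $A_{n(L)}$. Suppose that $M$ $\Ex^a$-learns
$\mathcal G$, and let $\sigma$ be stabilising on $C_0$. Choose a set $F$ of $a+1$
pairwise inequivalent members of $H(M,\sigma)-[\cnt(\sigma)]$. Then $\sigma$ is
stabilising on $C_0-[F]$ as well, but its hypothesis has at least $a+1$
anomalies for this set, a contradiction.

The family $\mathcal H$ is the one from \cite[Theorem~11]{BGJLS}. A
$\BC^0$-learner finds $n=n(L)$ and an index of $C_n$ in the limit. At time $t$,
let $D$ be the data seen and $u=\max\{n+1,|W_{n,t}|\}$. The learner conjectures
$[D]$ and adds $C_n$ under the r.e.\ condition
$$
a_{n+1,t}\in D\ \wedge\ (W_n\ne W_{n,t}\ \vee\ a_{u,t}\in D).
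$$
For large $t$ this condition holds if $L=C_n$, and it fails if $L$ is $A_n$ or
one of the sets $A_m-[a_n]$ in $\mathcal H$. So the learner succeeds. Suppose
that $M$ $\Ex^a$-learns $\mathcal H$. Using $K$, find a stabilising sequence
$\sigma$ on $C_n$ and an $m>n$ with $\cnt(\sigma)\subseteq A_m$. Then $\sigma$ is
stabilising on $A_m-[a_n]$, while $H(M,\sigma)$ has infinitely many classes.
Hence $A_m-[a_n]\notin\mathcal H$. It follows that $W_n$ is finite iff
$|W_n|<m$. So finiteness of r.e.\ sets is decidable relative to $K$, which is
false.~\qed

\medskip\noindent
The simulation of Case and Lynes deletes some apparent non-members from the
final hypothesis of the explanatory learner. Over $\eta$ one cannot in general
delete a class from an r.e.\ set. The next proof borrows sets with suitable
holes from the family itself.

\begin{thm}\label{th:third}
If $2m\le3b+1$, then every $\Ex^m$-learnable uniformly r.e.\ family of closed
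sets is $\BC^b$-learnable. In particular, $\Ex^m_\eta\subseteq\BC^b_\eta$ for
every $\eta$.
\end{thm}

\ownproof
One may assume $p=m-b\ge1$. Then $p\le2p-1\le b$. Let $M$ $\Ex^m$-learn
$\{B_0,B_1,\ldots\}$ and let $L$ be the target. From a text for $L$ one finds in
the limit the stabilising sequence $\sigma$ for $M$ on $L$ with least code. So
consider only times at which $\sigma$ has been found, and put $V=H(M,\sigma)$.

For $j=\langle i,s\rangle$, let $C_j=V\cap B_i$ if $\cnt(\sigma)$ is enumerated
into $B_i$ within $s$ steps and $\sigma$ is stabilising on $B_i$. Otherwise let
$C_j=V$. Failure to be stabilising is an r.e.\ event, so these sets are r.e.\
uniformly in $\sigma$ and $j$. Each satisfies $\|V-C_j\|\le m$, and one of them is
$V\cap L$.

At time $t$, let $D$ be the data seen and let $x_1,\ldots,x_{b+1}$ be the first
gaps of $V$. For $r\in\{p,b+1\}$, let $j_r$ be the least $j\le t$ such that none
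of $x_1,\ldots,x_r$ enters $C_j$ within $t$ steps. If one of these objects does
not exist, conjecture $V\cup[D]$. Otherwise conjecture
$$
G=[D]\cup C_{j_p}\cup C_{j_{b+1}}\cup[\{x_{p+1},\ldots,x_{b+1}\}],
$$
with the following proviso. If two of the $x_i$ turn out to be equivalent, or
some $C_{j_r}$ turns out to contain one of $x_1,\ldots,x_r$, then the hypothesis
is enlarged to $V\cup[D]$.

Let $f=\|V-L\|\le m$ and let $t$ be large. Then $L-V\subseteq[D]$, and the
hypothesis is a subset of $V\cup L$. If $f\ge p$, then $j_p$ converges. The
limiting set $C_{j_p}$ misses only finitely many classes of $V$, so the
hypothesis contains $L$. This settles the case $p\le f\le b$. If $f>b$, then all
the objects converge and the proviso does not apply. So $G$ omits
$x_1,\ldots,x_p$ and has at most $f-p\le b$ anomalies.

Finally let $f<p$. The hypothesis $V\cup[D]$ has $f\le b$ anomalies. If the
hypothesis is $G$ and the proviso does not apply, then $G$ omits
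$x_1,\ldots,x_f$ and so $G\subseteq L$. Moreover $G$ contains $b+1-p$ of the at
most $m$ classes of $V-C_{j_{b+1}}$. Hence
$\|L-G\|\le m-(b+1-p)=2p-1\le b$.~\qed

\section{Positive Equivalence Relations with a Prescribed Anomaly Hierarchy}

\begin{thm}\label{th:main}
Let $S$ be a $\Pi^0_4$ set of positive integers. There is a positive equivalence
relation $\eta$ such that the following hold for all $a\ge1$.
\begin{enumerate}[(1)]
\item If $a\in S$, then some $\eta$-family is $\BC^a$-learnable but not
$\BC^{a-1}$-learnable.
\item If $a\notin S$, then every $\BC^a$-learnable class of closed r.e.\ sets is
$\BC^{a-1}$-learnable.
\end{enumerate}
\end{thm}

\noindent
The idea is as follows. A module offers a learner a column of blocks of $k$
numbers each. If the learner never conjectures unseen blocks of the column,
then the column becomes a language which it fails to learn. If it does, then
the column is collapsed except for one block, which costs the learner $k$
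anomalies, and a new column is offered. Two further measures prevent other
numbers of anomalies from being useful. First, the closed r.e.\ sets are forced
to form a chain, up to finitely many classes, so that the errors caused by
different modules cannot add up. Second, any other learner which keeps
conjecturing unseen blocks is charged $k$ anomalies too. A learner with fewer
than $k$ anomalies therefore reveals which blocks are safe to enumerate.

\medskip
\ownproof
By the normal form of Kreisel, Shoenfield and Wang
\cite[Section~14.8]{Ro67}, there is a recursive predicate $\Phi$ with
$k\in S\Leftrightarrow\exists^\infty x\,\exists^\infty y\,\Phi(k,x,y)$. Let
$(k_n,x_n,e_n)$, $n\in\N$, be a recursive one-one list of all triples $(k,x,e)$
with $k\ge1$ and $e\le x$. Call $n$ \emph{enabled} if
$\exists^\infty y\,\Phi(k_n,x_n,y)$. If $k\in S$, then for every $e$ there is an
enabled $n$ with $(k_n,e_n)=(k,e)$. If $k\notin S$, then only finitely many
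enabled $n$ have $k_n=k$.

\medskip\noindent
{\bf Blocks and levels.}
The construction cuts $\N$ into consecutive finite intervals, called
\emph{blocks}. Each block is created in a \emph{column} and has a \emph{level}.
The column $U_n$ receives blocks of size $1$ and level $2n$. The column
$Z_{n,r}$ receives blocks of size $k_n$ and level $2n+1$ during round $r$ of
\emph{module} $n$. The columns are listed recursively, and a column is also
regarded as the union of its blocks.

A new block is \emph{intact}, and its members form singleton classes. An intact
block $B$ may be \emph{dissolved}: each of its members is made equivalent to
some number below $\min B$. To dissolve $B$ \emph{into $y$} means to make all
its members equivalent to $y$. Classes are merged in no other way. So at each
moment every class of created numbers contains exactly one member of an intact
block, namely its least member. This member is the \emph{root} of the numbers
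in the class. The level of a number is the level of the block containing its
root. During stage $s$, the set $[W_e]$ \emph{currently contains} the numbers
which are at that moment equivalent to a member of $W_{e,s}$. The same phrase
is used for $H(M_e,\tau)$ once $M_e(\tau)$ has been computed in at most $s$
steps.

\medskip\noindent
{\bf Requirements.}
There are requirements $R_{e,y}$ for all $e,y$ and $G_{n,e,\sigma}$ for all
$n,e$ and all sequences $\sigma$. They are listed recursively, and
``requirement $i$'' is the $i$-th of them. The $R_{e,y}$ are a levelled form of
the requirements for minimal dark relations in \cite[Theorem~3.3]{AS19} and for
the relation $\vartheta$ in \cite{BGJLS}. A requirement $G_{n,e,\sigma}$ may hold a
block as its \emph{witness}; it loses the witness when the block is dissolved.
An intact block is \emph{protected from requirement $i$} if it is the witness
of a requirement $j<i$, or if it is one of the $i$ oldest intact blocks of one
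of the first $i$ columns.

\medskip\noindent
{\bf Construction.}
Let $\alpha_0,\alpha_1,\ldots$ be a recursive list in which every sequence occurs
infinitely often. Module $n$ begins round $0$ at stage $n$. When it begins
round $r$, the \emph{target} of this round is defined to be $\alpha_r$ if all
entries of $\alpha_r$ have been created and have level at most $2n$. Otherwise
the target is the empty sequence. Stage $s$ has three steps.

\smallskip\noindent
\emph{Step 1.} For $\ell=0,1,\ldots,2s+1$ in turn, create a block of level
$\ell$ in the appropriate column. Thus $\{0\}$ is a block of level $0$, and each
number $x$ is created by stage $x$ and at a level at most $x$.

\smallskip\noindent
\emph{Step 2.} Go through the requirements $i\le s$ of the form $R_{e,y}$ with
$y\le s$. Such a requirement \emph{acts} if $[W_e]$ does not currently contain
$y$, but currently contains a member $x$ of an intact block $B$ such that
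$\min B>y$, the level of $B$ is at least that of $y$, and $B$ is not protected
from $i$. Take the least such $x$. If $B$ and $y$ have the same odd level, let
$B'$ be the block containing the root of $y$, and dissolve $B$ along a bijection
onto $B'$ which sends $x$ to that root. In all other cases dissolve $B$ into $y$.

\smallskip\noindent
\emph{Step 3.} Go through the modules $n\le s$. The current round $r$ of module
$n$ \emph{ends} if $\Phi(k_n,x_n,y)$ holds for more than $r$ numbers $y\le s$ and
there are $\tau$ and $B$ as follows:
\begin{itemize}
\item $\tau$ extends the target, has code at most $s$ and has only entries of
level at most $2n+1$;
\item $B$ is an intact block of level $2n+1$, its members exceed all entries of
$\tau$, and $H(M_{e_n},\tau)$ currently contains $B$.
\end{itemize}
Suppose that the round ends. A requirement $i\le s$ of the form $G_{n,e,\sigma}$
\emph{applies} if it has no witness and there are an extension $\tau$ of
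$\sigma$ with code at most $s$ and an intact block $B$ of level $2n+1$ such that
\begin{enumerate}[(G1)]
\item $H(M_e,\tau)$ currently contains $B$, and the members of $B$ exceed all
entries of $\sigma$;
\item no entry of $\tau$ has its root in $B$;
\item if an entry of $\tau$ has its root in a block of level above $2n+1$ which
is protected from $i$, then it is currently equivalent to an entry of $\sigma$.
\end{enumerate}
If some requirement applies, then the least such $i$ \emph{acts}, with its first
suitable pair $(\tau,B)$. It dissolves into $0$ all blocks of level above $2n+1$
which are not protected from $i$ and contain the root of an entry of $\tau$. It
then \emph{promotes} $B$ to level $2n+2$ and takes $B$ as its witness. Whether or
not a requirement has acted, all remaining intact blocks of level $2n+1$ are
dissolved into $0$, and round $r+1$ begins.

\smallskip
This completes the construction of $\eta$. Note that all intact blocks of level
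$2n+1$ belong to the current column of module $n$, so the bijection in Step~2
exists. A block is \emph{permanent} if it is never dissolved. Module $n$ is
\emph{stuck} if it has a last round. A module which is not stuck is enabled.

\begin{clm}\label{cl:injury}
Each requirement acts only finitely often, and only finitely many blocks are
ever protected from it. Each $U_n$, and the last column of each stuck module,
has infinitely many permanent blocks.
\end{clm}

\clmproof
$R_{e,y}$ acts at most once. A witness has even level, so the witness of
requirement $i$ can only be dissolved by the action of a requirement $j<i$. By
induction on $i$, each requirement acts finitely often. The columns named in the
claim receive infinitely many blocks and lose blocks only through actions of
requirements. The $j$-th oldest intact block of such a column is protected from
all but finitely many requirements. By induction on $j$, it is therefore
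eventually the same permanent block. All other columns are finite. The statement
on protected blocks follows.

\medskip
The root of a number can only decrease, and the level of a block changes at most
once. So each number has a final root and a final level. The classes of $\eta$
correspond one-to-one to the members of permanent blocks; in particular there
are infinitely many. The level of a number increases only through a promotion,
from some $2n+1$ to $2n+2$. Therefore
$$
P_n=\{x:\mbox{the final level of $x$ is at most }2n\}
$$
is the set of numbers which at some moment have level at most $2n$. These sets
are closed and uniformly r.e., and $\{0,\ldots,n\}\subseteq P_n$. The sets
$Q_{n,r}=P_n\cup[Z_{n,r}]$ are also uniformly r.e., and
$Q_{n,r}\subseteq P_{n+1}$. When round $r$ ends, every member of $Z_{n,r}$ is
placed in $P_n$ or has its root in the promoted block. Hence
\begin{equation}\label{eq:cost}
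\|Q_{n,r}-P_n\|\le k_n\quad\mbox{if round $r$ of module $n$ ends.}
\end{equation}
If module $n$ is stuck in round $r$, put $Q_n=Q_{n,r}$. This is the set of
numbers of final level at most $2n+1$. If module $n$ is not stuck, then no number
has final level $2n+1$.

The sets $P_{-1}=\emptyset$, $P_n$, $Q_n$ (for stuck $n$) and $\N$ are called
\emph{cores}. They form a chain. By Claim~\ref{cl:injury}, any two of them differ
by infinitely many classes.

\begin{clm}\label{cl:cores}
Every closed r.e.\ set $H$ has the form $C\cup[F]$ with $C$ a core and $F$ finite.
Consequently, a core $C$ with $\|C-H\|<\infty$ is contained in $H$.
\end{clm}

\clmproof
Let $H=[W_e]$. Suppose that $H$ has infinitely many classes whose final level is
at least that of $y$. Then $H$ meets a permanent block of such a level which lies
above $y$ and is never protected from $R_{e,y}$. If $y$ were not in $H$, then
$R_{e,y}$ would eventually act and put $y$ into $H$. So $y\in H$.

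If the final levels in $H$ are unbounded, this gives $H=\N$. If $\|H\|$ is finite,
take $C=\emptyset$. Otherwise there is a largest $\ell$ such that $H$ has
infinitely many classes of final level $\ell$. Then $H$ consists of the core of
all numbers of final level at most $\ell$ and of finitely many further classes.
The second statement holds because distinct cores differ by infinitely many
classes.

\begin{clm}\label{cl:witness}
Suppose that module $n$ is not stuck, that $b<k_n$ and that $\sigma$ is
$b$-locking for $M_e$ on $L=P_n\cup[\cnt(\sigma)]$. Then at the end of almost
every round of module $n$, the requirement $G_{n,e,\sigma}$ has no witness and does
not apply.
\end{clm}

\clmproof
Assume that the requirement acts with $(\tau,B)$ and that $B$ is permanent.
Consider an entry of $\tau$ just before this action. If its level is at most $2n$,
it is in $P_n$. If its level is $2n+1$, then by (G2) it is made equivalent to $0$.
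If its level is higher, then it is made equivalent to $0$ or, by (G3), is
equivalent to an entry of $\sigma$. Thus $\tau$ is over $L$. The members of $B$ are
the least members of $k_n$ different classes of final level $2n+2$, and they
exceed the entries of $\sigma$. So these classes lie in $H(M_e,\tau)-L$, although
$\sigma$ is $b$-locking. This is a contradiction.

Hence each of the finitely many witnesses of the requirement is eventually lost.
Whenever the requirement applies, it or an earlier requirement acts. By
Claim~\ref{cl:injury} this happens only finitely often.

\begin{clm}
For $a\in S$, the class
$$
\cL_a=\{P_n:n\in\N\}\cup\{Q_n:\mbox{$n$ is stuck and }k_n=a\}
$$
is an $\eta$-family which is $\BC^a$-learnable but not $\BC^{a-1}$-learnable.
\end{clm}

\clmproof
A one-one numbering is built alongside the construction. At stage $n$, give $P_n$
the next unused index unless it already has one. When a module $n$ with $k_n=a$
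begins round $r$, give the next unused index to $Q_{n,r}$. If this round ends, pass
the index on to some $P_{n'}$ with $n'>n$ which has no index yet. This is possible
since $Q_{n,r}\subseteq P_{n'}$. Each member of $\cL_a$ ends up with exactly one
index.

Let $u_n$ be the member of the oldest permanent block of $U_n$; it can be computed
in the limit. If $L\in\cL_a$ is $P_n$ or $Q_n$, then $n$ is the least number with
$u_{n+1}\notin L$. So a learner can find $n$ in the limit. At time $t$, let $r$ be
the round of module $n$ after stage $t$. The learner conjectures $Q_{n,r}$ if
$k_n=a$ and the data meet the oldest block of $Z_{n,r}$ which is intact after stage
$t$. Otherwise it conjectures $P_n$. If $n$ is stuck, almost all these hypotheses
are correct. If not, then $L=P_n$, and by (\ref{eq:cost}) they have at most $a$
anomalies.

Suppose that $M_e$ $\BC^{a-1}$-learns $\cL_a$. Take an enabled $n$ with
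$(k_n,e_n)=(a,e)$. Assume first that $n$ is stuck. Then $Q_n\in\cL_a$, so the target
of the last round has an extension $\tau$ over $Q_n$ with $H(M_e,\tau)=^{a-1}Q_n$.
By Claim~\ref{cl:cores} this hypothesis contains $Q_n$. In particular it contains a
permanent block of the last column which lies above all entries of $\tau$. As $n$ is
enabled, the last round ends, which is absurd. So $n$ is not stuck.

Let $\sigma$ be $(a-1)$-locking for $M_e$ on $P_n$. It is the target of infinitely
many rounds. The pair $(\tau,B)$ which ends such a round satisfies (G1)--(G3) for
$G_{n,e,\sigma}$. Hence this requirement has a witness or applies at the end of
infinitely many rounds, contrary to Claim~\ref{cl:witness}.

\begin{clm}
If $a\ge1$, $a\notin S$ and $M=M_e$ $\BC^a$-learns a class $\cL$ of closed r.e.\ sets,
then $\cL$ is $\BC^{a-1}$-learnable.
\end{clm}

\clmproof
If $\N\in\cL$, fix an $a$-locking sequence for $M$ on $\N$. Any $L\in\cL$ containing
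its entries satisfies $L=^{2a}\N$ and so equals $\N$ by Claim~\ref{cl:cores}. The new
learner conjectures $\N$ once it has seen all these entries. It remains to deal with
a text $T$ for some $L\in\cL-\{\N\}$.

The set $E$ of modules $n$ which are not stuck and have $k_n=a$ is finite, since
$a\notin S$. It is built into the learner. At time $t$, let $D=\cnt(T[t])$ and
$z=\min(\N-D)$, so $z\le t$. For $n\le z$, let $r_n$ be the round of module $n$ after
stage $t$.

A closed set given by an index \emph{passes} if $H(M,T[t])$ contains its first $a+1$
gaps at time $t$, or all of them if there are fewer. This is an r.e.\ condition. For
a fixed index of a core $C$ and almost all $t$,
\begin{equation}\label{eq:pass}
C\mbox{ passes}\ \Leftrightarrow\ C\subseteq L.
\end{equation}
Indeed, if $C\subseteq L$, then almost all hypotheses of $M$ on $T$ contain $C$ by
Claim~\ref{cl:cores}. If $C\not\subseteq L$, then $\|C-L\|=\infty$ by the same claim.
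The first $a+1$ gaps then converge to inequivalent non-members of $L$, and almost
all hypotheses omit one of them.

A block $B$ of $Z_{n,r_n}$ is \emph{confirmed} if there are a stage $s\ge t$, after
which module $n$ is still in round $r_n$, and a sequence $\sigma$ over $D$ with code
at most $t$, such that the following hold after stage $s$.
\begin{enumerate}[(C1)]
\item For every extension $\tau$ of $\sigma$ over $D$ with code at most $t$, the set
$H(M,\tau)$ currently contains $B$.
\item Every sequence over $D$ with smaller code than $\sigma$ has an extension $\tau$
over $D$ with code at most $s$ such that $H(M,\tau)$ currently contains $B$.
\end{enumerate}
This pair of clauses is adapted from the known way of making behaviourally correct
learners independent of the order of the data \cite{CJKS06,DK20}. The additional
point here is that confirmation must come before the round ends. Let $X_n$ be the
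closure of the union of the confirmed blocks. The new learner conjectures the
r.e.\ set
\begin{align*}
[D]&\cup\bigcup\{P_n:n\le z,\ P_n\mbox{ passes}\}\\
&\cup\bigcup\{X_n:n\le z,\ n\notin E,\ P_n\mbox{ and }Q_{n,r_n}\mbox{ pass}\}.
\end{align*}

From now on let $n\ge-1$ be the largest number with $P_n\subseteq L$. By
Claim~\ref{cl:cores}, $L$ is $P_n\cup[F]$ or $Q_n\cup[F]$ for a finite $F$. For large
$t$ one has $F\subseteq D$, and $z$ has reached its limit, which exceeds $n$. Also
$X_{n'}\subseteq P_n$ for $n'<n$. So by (\ref{eq:pass}) the hypothesis is
$[D]\cup P_n$ or $[D]\cup P_n\cup X_n$. There are four cases.

\smallskip\noindent
\emph{Case 1: $n=-1$, or $n\in E$, or $n$ is stuck and $Q_n\not\subseteq L$.}
For large $t$ the hypothesis is $[D]\cup P_n=L$; in the last subcase this uses
(\ref{eq:pass}) for $Q_n$.

\smallskip\noindent
\emph{Case 2: $n$ is stuck and $Q_n\subseteq L$.}
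Fix an $a$-locking sequence $\sigma$ for $M$ on $L$. Fix also an $a$-locking extension
of each sequence over $L$ with smaller code. For large $t$ all these sequences are
over $D$ and have codes at most $t$. By Claim~\ref{cl:cores}, the hypotheses of $M$ on
them and on their extensions over $D$ contain $Q_n$. Since the last round never ends,
each block of its column is confirmed by $\sigma$ at some stage. As $Q_n$ passes, the
hypothesis is $[D]\cup Q_n=L$.

\smallskip\noindent
\emph{Case 3: $n$ is not stuck and $k_n<a$.}
Here $[D]\cup P_n=L$. By (\ref{eq:cost}), the hypothesis has at most $k_n\le a-1$
anomalies.

\smallskip\noindent
\emph{Case 4: $n$ is not stuck and $k_n>a$.}
Again $[D]\cup P_n=L$, and it suffices to show $X_n\subseteq L$ for large $t$. Call a
sequence \emph{good} if it is $a$-locking for $M$ on $L$ and its content includes $F$.
Every sequence over $L$ has a good extension. Fix a good $\sigma^*$. Let $\Gamma$ be a
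finite set of good sequences which contains $\sigma^*$ and an extension of each
sequence over $L$ with smaller code than $\sigma^*$. For $\gamma\in\Gamma$ one has
$L=P_n\cup[\cnt(\gamma)]$.

The round $r_n$ tends to infinity with $t$. So by Claims~\ref{cl:injury}
and~\ref{cl:witness}, the following hold for all large $t$ and all $\gamma\in\Gamma$.
\begin{enumerate}[(i)]
\item $\gamma$ is over $D$, both its code and the number of the requirement
$G_{n,e,\gamma}$ are at most $t$, and all members of $Z_{n,r_n}$ exceed the entries of
$\gamma$.
\item At the end of round $r_n$, the requirement $G_{n,e,\gamma}$ has no witness and
does not apply.
\item At the end of round $r_n$, all blocks protected from $G_{n,e,\gamma}$ are
permanent, and those of their members which lie in $[\cnt(\gamma)]$ are already
equivalent to entries of $\gamma$.
\end{enumerate}

Let $B$ be confirmed by $\sigma$ at stage $s$. If the code of $\sigma$ is at most that of
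$\sigma^*$, use (C1) for an extension of $\sigma$ in $\Gamma$. Otherwise use (C2) for
$\sigma^*$. Either way there are $\gamma\in\Gamma$ and an extension $\tau$ of $\gamma$
over $L$, with code at most $s$, such that $H(M,\tau)$ currently contains $B$ after
stage $s$.

Before round $r_n$ ends, a block of its column can only be dissolved into a number of
level at most $2n$ or along a bijection onto another intact block of the column. So at
the moment when the round ends, either $B\subseteq P_n$ already, or $B$ meets exactly the
same classes as some intact block $B'$ of level $2n+1$. If $B'$ is not promoted, then
again $B\subseteq P_n\subseteq L$. So assume that $B'$ is promoted.

At that moment, the pair $(\tau,B')$ satisfies (G1) for $G_{n,e,\gamma}$, by (i) and the
choice of $\tau$. It also satisfies (G3). To see this, let $u$ be the root of an entry of
$\tau$ and suppose that $u$ lies in a protected block of level above $2n+1$. This block is
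permanent by (iii), so $u\in L-P_n\subseteq[\cnt(\gamma)]$, and (iii) gives the required
equivalence. By (ii), condition (G2) must therefore fail. Thus $B'$ meets $L$.

If $B'$ were permanent, its members would be the least members of classes of final level
$2n+2$ and would exceed the entries of $\gamma$. They would then lie outside $L$. So $B'$
is dissolved later. By then its level is even, and hence all its members are put into one
class. It follows that $B'\subseteq L$ and so $B\subseteq L$. This proves the claim and the
theorem.~\qed

\begin{cor}\label{co:absolute}
Let $I$ and $J$ be among the criteria $\Ex^a$ and $\BC^a$, $a\in\N$. Then
$I_\eta\not\subseteq J_\eta$ holds for all $\eta$ iff $J=\Ex^a$ for some $a$ and $I$ is not
one of $\Ex^0,\ldots,\Ex^a$.
\end{cor}

\ownproof
If $J=\Ex^a$, use Theorem~\ref{th:ex} and the trivial inclusions. If $J=\BC^a$, take the
relation of Theorem~\ref{th:main} for $S=\emptyset$. Over it,
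$I_\eta\subseteq\BC^0_\eta\subseteq J_\eta$.~\qed

\section{Universal Relations and the Theorem of Case and Lynes}

A positive equivalence relation $\eta$ is \emph{universal} if for every positive $\theta$
there is a recursive $f$ with $x\,\theta\,y\Leftrightarrow f(x)\,\eta\,f(y)$. Provable
equivalence in Peano Arithmetic is universal \cite{BS83}, and so is the word problem of a
suitable finitely presented group \cite{Mi71}; see \cite{AS19} for an overview.

\begin{thm}\label{th:universal}
Let $\eta$ be universal and let $13b+3\le7m\le14b$. Then
$\Ex^m_\eta\not\subseteq\BC^b_\eta$. In particular,
$\Ex^{2b}_\eta\not\subseteq\BC^b_\eta$ for all $b\ge3$.
\end{thm}

\ownproof
Split $\N-\{0\}$ into uniformly recursive infinite sets $V_0,V_1,\ldots$ It suffices to
build a positive equivalence relation $\theta$ and a uniformly r.e.\ family $\mathcal K$ of
$\theta$-closed sets with the following properties:
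\begin{itemize}
\item each $V_e$ is $\theta$-closed and has infinitely many classes;
\item each member of $\mathcal K$ arises from some $V_e$ by deleting at most $m$ classes;
\item $\mathcal K$ is not $\BC^b$-learnable over $\theta$.
\end{itemize}
Indeed, let $f$ reduce $\theta$ to $\eta$. By Proposition~\ref{pr:family}, the
$\eta$-closures of the sets $f(L)$ with $L\in\mathcal K$, together with the $A_n$ with
$n>f(0)$, form an $\eta$-family. An $\Ex^m$-learner for it converges to the right $A_n$ if
$f(0)$ appears. Otherwise it waits for a datum $f(x)$ with $x$ in some $V_e$ and
conjectures $[f(V_e)]$. A $\BC^b$-learner for this family would give one for $\mathcal K$:
translate a text for $L$ into a text for $[f(L)]$ and replace each hypothesis $H$ by
$f^{-1}(H)$. This does not increase the number of anomalies.

Put $w=2b-m\ge0$, $c=3w+1$ and $d=2w+1$. The assumption gives $b\ge m-b\ge6w+3$. Hence
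\begin{equation}\label{eq:par}
\begin{gathered}
m-2c\ge b+1>2d,\qquad (m-b)+(c-d+1)=b+1,\\
2d+(m-c-b)=b+1.
\end{gathered}
\end{equation}

\medskip\noindent
{\bf Construction.}
From here on, closures refer to $\theta$. All $V_e$ are put into $\mathcal K$. There is one
module for each pair $(e,\sigma)$ with $\sigma$ over $V_e$, and the modules run in parallel.
Fix one and write $V=V_e$. A \emph{fresh} number is a member of $V$ which exceeds the current
stage, the entries of $\sigma$ and all numbers used so far by any module.

The module starts by choosing disjoint fresh sets $X_1',X_1''$ of size $d$; let $X_1$ be
their union. It maintains a stack of \emph{frames}. Each frame has a sequence $\tau$ and a set
$X_2$ of $m-2c-2d$ numbers, which are fresh when the frame is created. Initially there is one
frame, with $\tau=\sigma$. The top frame may also have sets $X_3$ and $X_4$ of size $c$. Write
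$X_{\le i}$ for $X_1\cup\cdots\cup X_i$. Thus $X_{\le2}$, $X_{\le3}$ and $X_{\le4}$ have $m-2c$,
$m-c$ and $m$ members.

Whenever a set $X_i$ is chosen, a new member $L_i$ of $\mathcal K$ is started. At stage $s$ it
enumerates all $x\le s$ in $V$ which are neither currently equivalent to a member of
$X_{\le i}$ nor currently \emph{withheld} from it. If $L_i$ is \emph{discarded}, then it
enumerates all of $V$, and $X_i$ is given up. Classes are merged only by \emph{matching}
withheld numbers one-to-one with members of the sets $X_i$.

The top frame carries out one \emph{attack} after another. To begin an attack, it chooses
fresh sets for those of $X_3,X_4$ which it lacks. It then appends to $\tau$ a pause symbol and
all members of $V$ up to the current stage which are not currently equivalent to a member of
$X_{\le4}$. Let $H=H(M_e,\tau)$. Conditions on $H$ below refer to what it currently contains.
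All numbers withheld in a phase are released when the phase is over.

\smallskip\noindent
\emph{Phase 1.} Choose a set $Z$ of $c$ fresh numbers. Withhold it from $L_1$, from $L_3$ and
from the $L_2$ of every frame. Wait for one of the following events.
\begin{enumerate}[(a)]
\item $H$ contains $b+1$ members of $X_{\le4}$. The attack ends and \emph{hits $L_4$}.
\item $H$ contains $d$ members of $Z$. Match them with $X_1'$, discard $L_4$ and go to Phase~2.
\end{enumerate}

\noindent
\emph{Phase 2.} Choose disjoint sets $Z,Y$ of $c$ fresh numbers each. Withhold $Z$ from $L_1$
and from the $L_2$ of every frame. Withhold $Y$ from the $L_2$ and the $L_3$ of this frame. Wait
for one of the following events.
\begin{enumerate}[(a)]
\item $H$ contains $b+1$ members of $X_{\le3}\cup Y$. Match as many members of $Y\cap H$ as
possible with members of $(X_2\cup X_3)-H$. The attack ends and \emph{hits $L_3$}.
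\item $H$ contains $d$ members of $Z$. Match them with $X_1''$, discard $L_3$ and go to Phase~3.
\end{enumerate}

\noindent
\emph{Phase 3.} Choose a set $Y$ of $c$ fresh numbers and withhold it from the $L_2$ of this
frame. \emph{Suspend} the frame and put a new frame on top, which starts with a copy of $\tau$.
The suspended frame waits until its $H$ contains $b+1$ members of its $X_{\le2}\cup Y$. If this
happens, all frames above it are deleted, their languages are discarded and the numbers
withheld by them are released. Then as many members of $Y\cap H$ as possible are matched with
members of $X_2-H$. The attack ends and \emph{hits $L_2$}.

\smallskip
At each stage the module serves the lowest frame which is able to proceed.

\medskip\noindent
{\bf Verification.}
Distinct members of sets $X_i$ never become equivalent, so each $V_e$ has infinitely many
classes. Inspection of the phases shows the following. When a number is matched with a member
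of the set $X_{\le i}$ of a language $L_i$, then either it has been withheld from $L_i$ since
it was fresh, or $L_i$ is discarded. So a language $L_i$ which is never discarded is closed. It
omits from $V$ just the classes of $X_{\le i}$ and the singleton classes of the numbers withheld
from it forever. At any moment, at most $c$, $2c$, $c$ and $0$ numbers are withheld from
languages of type $L_1$, $L_2$, $L_3$ and $L_4$, respectively. Hence each language omits at most
$m$ classes of $V$.

If an attack hits $L_i$, then $H$ contains $b+1$ members of $X_{\le i}$. This is clear for $i=4$,
and also when all of $Y\cap H$ is matched. Otherwise, for $i=3$ the set $H$ contains
$X_1'\cup X_2\cup X_3$, which has $m-c-d\ge b+1$ members. For $i=2$ it contains $X_{\le2}$, which
has $m-2c\ge b+1$ members.

A number matched in an attack was fresh after the sequences of the attacking frame and of all
frames below it had last been extended. Frames above it are deleted before the matching. Hence
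the sequence of an existing frame never has an entry equivalent to a member of $X_1$ or of the
frame's current sets $X_2,X_3,X_4$.

Now suppose that $M_e$ $\BC^b$-learns $\mathcal K$. Let $\sigma$ be $b$-locking on $V=V_e$ and
consider the module $(e,\sigma)$. If an attack waited forever in Phase~1 or~2, then $H$ would omit
at least $m-b$ of the $m$ numbers in (a) and at least $c-d+1$ members of $Z$. By (\ref{eq:par})
these are $b+1$ classes of $V$, although $\tau$ extends $\sigma$ and is over $V$. So this does not
happen. In particular $L_1=V-[X_1]$. The bottom frame is never deleted, and there are two cases.

\smallskip\noindent
\emph{Case 1: infinitely many frames are never deleted.}
Each of them is eventually suspended forever, and their final sequences extend one another. The
sets $X_2,X_3,X_4$ of each frame are fresh, so the limit of these sequences is a text for $L_1$.
The hypothesis on each of these final sequences contains the $2d$ classes of $X_1$. It also omits
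at least $m-c-b$ classes of the frame's $X_2\cup Y$, which is a subset of $L_1$. By (\ref{eq:par})
it has more than $b$ anomalies. So $M_e$ fails on $L_1$.

\smallskip\noindent
\emph{Case 2: there is a highest frame which is never deleted.}
This frame is not suspended forever, since otherwise the frame placed on it would never be
deleted. So it completes infinitely many attacks. Let $i\in\{2,3,4\}$ be least such that
infinitely many of them hit a language of type $L_i$. From some time on, $X_{\le i}$ and
$L_i=V-[X_{\le i}]$ are fixed, while each $X_j$ with $j>i$ is chosen afresh infinitely often. Hence
the sequences of the frame converge to a text for $L_i$. Infinitely many hypotheses of $M_e$ on
this text contain $b+1$ classes outside $L_i$. So $M_e$ fails on $L_i$.

\smallskip
Both cases contradict the choice of $M_e$.~\qed

\section{Conclusion}

The classical results on anomalies react in three different ways when equality is replaced by a
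positive equivalence relation. The separations from explanatory learning hold over every such
relation. The separations between behaviourally correct criteria can be switched on and off
independently of one another, along any $\Pi^0_4$ pattern. The halving of anomalies holds in a
weakened form over every relation, but in its original form it fails over provable equivalence
in arithmetic.

Three questions are not settled here. The first is the exact trade-off over universal relations.
By Theorems~\ref{th:third} and~\ref{th:universal}, the least $b$ with
$\Ex^m_\eta\subseteq\BC^b_\eta$ lies, up to additive constants, between $7m/13$ and $2m/3$; the
classical value is $\lceil m/2\rceil$. The second is whether patterns more complex than $\Pi^0_4$
occur in Theorem~\ref{th:main}. The third is which patterns occur when $\eta$ is the word problem
of a finitely generated, recursively presented group.

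\end{document}
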